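# Exact Deterministic Reservoirs For Count Data With Logarithmically Many Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir is a small set of transactions maintained over a stream, where a discarded transaction can never be recovered. A random reservoir changes only logarithmically often, but its item frequencies are inexact. By Carathéodory's theorem, $m+1$ weighted transactions reproduce the frequencies of $m$ items exactly, but they may have to change all the time. We show that exactness and few changes can be had together, and we find the precise number of slots this takes.

With $2m$ slots, a deterministic algorithm is exact at all times and makes $O(m^8\log d)$ updates on every stream of $d$ transactions. With $2m-1$ slots and $m\ge3$, every deterministic exact algorithm can be forced to make $\lfloor d/2\rfloor$ updates. With $O(m)$ slots, a second algorithm makes $O(m\log d)$ updates, which is optimal for large $m$ and $d\ge m^2$ unless exponentially many slots are used. On arbitrary real vectors it is within a factor $O(\log d)$ of the offline optimum, the best order possible for a deterministic online algorithm. It also yields an unweighted sample of any size $s\ge 4002(m+1)$, with error $O(m/s)$ and $O(s\log(2d/s)+m\log m)$ updates. Both algorithms use exact real arithmetic, and the second calls an exact solver for a convex program.

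## 1 Introduction

Streams of market baskets, page visits and network records are often analyzed through a sample, which stands in for the data in later queries. Two things then matter. The sample should reproduce the item frequencies of the stream. It should also change rarely, since every change must be stored and passed on to whatever was computed from the sample.

Random reservoir sampling [17] is good in the second respect. With $s$ slots it makes about $s\ln(d/s)$ replacements on $d$ transactions, but its error is of order $1/\sqrt s$. To reduce the error, Akcan, Astashyn and Brönnimann [1] proposed Deterministic Reservoir Sampling (DRS), which chooses its replacements greedily. They hoped that the number of updates would remain logarithmic. Their experiments pointed to a number nearly linear in $d$, and they proved no error bound for DRS. This leaves a basic question: does high accuracy force a reservoir to change often?

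We answer this question in its extreme form, where the sample carries nonnegative weights and must have no error at any time. Exactness alone needs $m+1$ slots. We prove that exactness with few updates needs $2m$ slots: the last slot brings the worst-case number of updates down from linear to logarithmic in $d$. A constant factor more slots gives the same order of updates as random sampling. An "item" may be any property of a transaction, so the results also apply to the supports of any $m$ chosen itemsets.

Section 2 reviews earlier work. Section 3 presents the two algorithms, Frame Reservoir Sampling (FRS) and Ellipsoid Reservoir Sampling (ERS). Section 4 proves the lower bounds, and Section 5 concludes.

### Our Contributions

- **A sharp threshold.** FRS is exact with $2m$ slots and $O(m^8\log d)$ updates. For $m\ge3$, one slot fewer forces $\lfloor d/2\rfloor$ updates on every deterministic exact algorithm (Theorems 1 and 5).
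- **The optimal number of updates.** ERS is exact with $O(m)$ slots and $O(m\log d)$ updates. Deterministic exact algorithms need $\Omega(m\log(d/m))$ updates unless they have exponentially many slots (Theorems 2 and 6).
- **A guarantee for each stream.** On arbitrary real vectors, ERS makes $O(\log d)$ times as many updates as an algorithm that knows the future and has unlimited slots. No deterministic online algorithm achieves a smaller order (Theorems 3 and 7).
- **Unweighted samples.** In the setting of DRS, for $s\ge4002(m+1)$, we obtain error $O(m/s)$ at all times with $O(s\log(2d/s)+m\log m)$ updates (Theorem 4).

## 2 Related Work

Vitter [17] analyzes random reservoir sampling, and Ben-Eliezer and Yogev [4] show that it withstands adaptive inputs. A random sample cannot in general be reweighted to be exact, because it may miss a rare item. Besides DRS, Akcan *et al.* [1] give two deterministic samplers that never evict. The better bound, $O(\sqrt{\log(2m)/s})$, is for Biased-EA. Their samples grow linearly with the stream.

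Litterer and Lyons [12] and Maalouf *et al.* [13] give fast algorithms for Carathéodory's theorem. The standard streaming version adds each new vector and then eliminates a linear dependency. It keeps $m+1$ vectors, so by Theorem 5 it makes $\Omega(d)$ updates in the worst case. Elimination with bounded weights underlies the proof of the Steinitz lemma by Grinberg and Sevast'yanov [9], the cube method of Deville and Tillé [6], and Tillé's sampling from streams [15]. The error $O(m/s)$ in Theorem 4 comes from this classical argument. The new part is the number of updates. We know of no earlier exact reservoir with $\mathrm{poly}(m)$ slots and a worst-case number of updates logarithmic in $d$.

Steinitz showed that an interior point of a convex hull in $\mathbb R^m$ is interior to the hull of at most $2m$ of the points. Bárány *et al.* [3] made this quantitative. It explains why the number $2m$ appears, but does not give a streaming algorithm. Each application may shrink the ball around the point, and the discarded points are not available to repair the loss.

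Lattanzi and Vassilvitskii [10] study the number of changes in online clustering. Cohen *et al.* [5] and Woodruff and Yasuda [18] select logarithmically many rows of a matrix online. Their guarantees are approximate, and do not place the mean in the convex hull of the selected rows. We use online leverage scores, as they do, in Theorem 3.

FRS combines the basis exchange of Awerbuch and Kleinberg [2] with the perceptron argument [14]. Alternating perceptron steps with changes of coordinates goes back at least to Dunagan and Vempala [7]. ERS uses the ellipsoid of Lewis [11]. Its accounting follows Vaidya's cutting-plane method [16], in which adding a constraint gains more than dropping one of small leverage loses.

## 3 Exact Sampling Algorithms

We fix the model in Section 3.1, present FRS and ERS in Sections 3.2 and 3.3, and remove the weights in Section 3.4.

### 3.1 Notation

The stream $D$ has $d\ge2$ transactions over a set $I$ of $m$ items. Each transaction has at most $T\ge1$ items. Put $n=m+1$. We represent transaction $t$ by its incidence vector $v_t\in\{0,1\}^n$, whose extra coordinate $0$ is a *sentinel* equal to $1$. Let $z_t=v_1+\dots+v_t$.

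A *reservoir with $s$ slots* chooses online, without knowing $d$, sets
$$S_t\subseteq S_{t-1}\cup\{t\},\qquad |S_t|\le s,\qquad S_0=\emptyset .$$
It makes an *update* at time $t$ if $t\in S_t$. It may keep counters and other numbers, as DRS does.

A weighted reservoir also supplies weights $w_i\ge0$ on $S_t$ with sum $t$. Changing a weight is not an update. The frequency of an item in the sample is the total weight of the transactions containing it, divided by $t$. As in [1], $\mathrm{Dist}_\infty$ and $\mathrm{Dist}_2$ are the $\ell_\infty$ and $\ell_2$ distances between the frequency vectors of the sample and of the stream so far. The reservoir is *exact* if
$$\sum_{i\in S_t}w_iv_i=z_t\quad\text{for every }t.$$

We work in exact real arithmetic, with square roots. Volumes and distances to subspaces are Euclidean.

**Fact 1.** *For linearly independent integer vectors, the product of the distances from each vector to the span of its predecessors is at least $1$.*

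Indeed, the square of this product is their Gram determinant, a positive integer.

### 3.2 Frame Reservoir Sampling (FRS)

FRS sets aside a reserve of weight on at most $m$ stored transactions. Adjusting these reserves accounts for the transactions that it skips. The other slots collect weight on transactions that are far away on the scale of the reserves. Once one of them has enough weight, it replaces a reserve and a certain volume triples.

We use the constants
$$M_0=10n^{3/2},\quad \Lambda=100nM_0,\quad K=16\Lambda,$$
$$N=\lceil10^4nK^2\rceil,\quad \eta=\frac KN,\quad \gamma=\frac1{1000nK}.$$
Transactions are fed to the algorithm in fractional pieces. We write $z$ for the total fed so far and call its sentinel coordinate $t$ the time. Let $P$ be the stored set and $V$ the span of the transactions fed so far.

**Frames.** The run is divided into epochs. An epoch begins, at time $t_0$ with total $z^0$, with a *frame*. This consists of exact weights $w$ on $P$, a subset $B\subseteq P$, and *reserves*
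$$0<b_i\le\min(w_i,\gamma t_0)\qquad(i\in B),$$
such that $z^0$ and the vectors $b_iv_i$ form a basis of $V$. The *volume* of the frame is that of the parallelepiped spanned by this basis. We put $b_i=0$ outside $B$.

For $x\in V$ define coordinates by
$$x=p(x)z^0+\sum_{i\in B}q_i(x)b_iv_i,\qquad q_0(x)=\frac{x_0}{\gamma t_0}.$$
Let $q(x)$ list $q_0(x)$ and the $q_i(x)$. Then $\|x\|_B=\|q(x)\|_2$ is a Euclidean norm on $V$, fixed during the epoch. Comparing sentinel coordinates gives
$$|p(x)|\le\gamma\|q(x)\|_1. \tag{1}$$

During the epoch FRS keeps tentative weights $w=\theta b+g$, with a scalar $\theta$ and $g\ge0$. Initially $\theta=1$. Define
$$e=z-\sum_P w_iv_i,\qquad J=\sum_Pw_iv_i-z^0 .$$
A transaction $v$ is *far* if $\|q(v)\|_\infty\ge4/(\gamma t_0)$, and *near* otherwise. A stored transaction $i$ is *ripe* if it is far and $g_i\|q(v_i)\|_\infty\ge5$. Let
$$M=\sum_{i\in P\text{ far}}g_i\|v_i\|_B .$$

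While all transactions equal $v_1$, FRS stores only the first, with weight $t$. This is a frame with $B=\emptyset$ and $e=0$. From the first different transaction on, FRS follows Figure 1, and $B$ is nonempty thereafter.

```
FRS(v)                                      /* v is the new transaction */
1: if v is not in V then EXTEND; REPAIR; return
2: while part of v is unfed do
3:    δ ← min(unfed part, η/‖v‖_B)
4:    if ‖e + δv‖_B > ‖e‖_B then            /* push */
5:       put v in P; g_v ← g_v + η/‖v‖_B
6:    z ← z + δv; REPAIR

REPAIR: apply the first applicable rule until none applies
1: if a stored transaction is ripe then EXCHANGE
2: if θ ≥ 8 and a stored transaction is far then BOOST
3: if |P| = 2m+1 then SLIDE
4: if this epoch has had N pushes then RESTART
```
Fig. 1. The FRS algorithm. EXTEND, EXCHANGE and RESTART begin a new epoch.

We now define the operations and check that they maintain the invariants
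$$\|e\|_B\le\frac1{100\sqrt n},\qquad \|J\|_B\le K,\qquad \theta\ge1-\frac1{100n}. \tag{2}$$
Under (2), inequality (1) gives $|p(J)|\le1/1000$. By comparing coordinates, every $x\in V$ can be written as
$$x=\zeta\sum_Pw_iv_i+\sum_B\xi_ib_iv_i,\qquad \zeta=\frac{p(x)}{1+p(J)},\quad \xi_i=q_i(x)-\zeta q_i(J). \tag{3}$$

**Push.** Let $u=v/\|v\|_B$ and $\rho=\delta\|v\|_B\le\eta$. A push occurs only if $\langle e,u\rangle_B>-\rho/2$, and it replaces $e$ by $e-(\eta-\rho)u$. Hence $\|e\|_B^2$ grows by at most $\rho(\eta-\rho)+(\eta-\rho)^2\le\eta^2$. The vector $J$ changes by $\eta u$.

A piece without a push does not increase $\|e\|_B$ or change $J$. Slides and boosts will change neither vector. So $\|e\|_B\le\eta\sqrt N$ and $\|J\|_B\le\eta N$, which gives the first two invariants.

**Slide.** The vector $\sum_Bb_iv_i$ and the at least $m+1$ vectors of $P\setminus B$ are linearly dependent. So we can move $\theta$ and $(g_i)_{i\notin B}$ along a line without changing $\sum w_iv_i$. Choose the direction in which $\Lambda\theta+M$ does not decrease. Stop when a transaction becomes ripe, or when a decreasing $g_i$ reaches zero. In the second case evict $i$.

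One of these events occurs. By the sentinel coordinate, some variable decreases. If it is only $\theta$, then $M$ increases, so some far transaction gains weight.

Throughout a slide, $M\le5\sqrt n\,(2m+1)\le M_0$. The quantity $\Lambda\theta+M$ starts the epoch at $\Lambda$ or more, and pushes and slides never decrease it. Therefore $\theta\ge1-M_0/\Lambda$, which is the third invariant.

**Boost.** Take a far stored transaction $v$ and put $\omega=5/\|q(v)\|_\infty$. Apply (3) to $x=-\omega v$. By (1), $|\zeta|\le10\gamma n=1/(100K)$, so $|\xi_i|\le5.01$. Replace each $w_i$ by $(1+\zeta)w_i+\xi_ib_i$, and add $\omega$ to the weight of $v$. The weighted sum is unchanged. Since $\theta\ge8$, the new weights can be written with $\theta=1$, $g\ge0$ and $g_v\ge\omega$. Now $v$ is ripe, and the epoch ends at once.

**Exact weights.** At any moment, apply (3) to $x=e$. We have $\|q(e)\|_1\le1/100$, so $|\zeta|\le\gamma/50$ and $\|\xi\|_1\le1/50$. The weights $w_i'=(1+\zeta)w_i+\xi_ib_i$ satisfy $\sum w_i'v_i=z$ and
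$$w_i'\ge b_i'+(1+\zeta)g_i\ge0,\qquad\text{where } b_i'=\Big(1-\frac1{50n}-|\xi_i|\Big)b_i . \tag{4}$$
These are the weights that FRS reports. The product of the ratios $b_i'/b_i$ over any subset of $B$ is at least $0.96$. Also $\|z-z^0\|_B\le2K$, so
$$p(z)\ge0.998,\qquad |q_i(z)|\le2K\quad(i\in B). \tag{5}$$

**Restart.** Begin a new epoch with total $z$, weights $w'$ and reserves $b'$. The volume is multiplied by at least $0.96\,p(z)\ge0.95$.

**Extend.** Restart if $B\ne\emptyset$. Then feed all of $v$, and put it in $P$ and $B$ with weight $1$ and reserve $\gamma$. The volume is multiplied by at least $0.95\,\gamma\operatorname{dist}(v,V)$, where $V$ is the old span.

**Exchange.** Let $v$ be ripe. Since $v$ is far, $\|q(v)\|_\infty=|q_j(v)|$ for some $j\in B$. If $v$ is itself in $B$, then $j$ is its own index. Restart, but replace $j$ in $B$ by $v$, with reserve $4/|q_j(v)|$.

This reserve is at most $\gamma t_0$ because $v$ is far, and at most $w_v'$ by ripeness and (4). By (1), $|p(v)|\le\gamma n|q_j(v)|$. Using (5), the volume is multiplied by at least
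$$0.96\cdot\frac4{|q_j(v)|}\,\big|p(z)q_j(v)-q_j(z)p(v)\big|\ \ge\ 3.84\,(0.998-2K\gamma n)\ >\ 3 .$$

**Theorem 1.** *FRS is a deterministic exact reservoir with $2m$ slots. On every stream of $d$ transactions it makes $O(m^8\log d)$ updates and uses $d\cdot\mathrm{poly}(m)$ arithmetic operations.*

*Proof.* Exactness follows from (4). When REPAIR returns, $|P|\le2m$. It remains to count the epochs.

Consider an epoch ended by rule 4. Each push of a far transaction raises $\Lambda\theta+M$ by $\eta$. Just after the last such push, rules 1 and 2 did not apply, so $M\le M_0$ and $\theta<8$. The number of far pushes is therefore at most $(7\Lambda+M_0)/\eta\le N/2$.

So at least $N/2$ pushes were near. A near transaction has $\|v\|_B<4\sqrt n\,q_0(v)$, so its push raises $q_0(J)$ by at least $\eta/(4\sqrt n)$. No push lowers $q_0(J)$. Hence
$$\frac{t-t_0}{\gamma t_0}=q_0(J)+q_0(e)\ge\frac K{8\sqrt n}-\frac1{100}\ge\frac K{10\sqrt n}.$$
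Thus $t\ge(1+10^{-4}n^{-3/2})\,t_0$. The number of such epochs is $Y=O(n^{3/2}\log d)$.

There are at most $m$ extensions, and no frame has volume above $(d\sqrt n)^n$. By Fact 1, the number $X$ of exchanges made up to any moment satisfies
$$3^X\,0.95^{\,Y+m}\,\gamma^m\le(d\sqrt n)^n .$$
So there are $O(n^{3/2}\log d)$ epochs, each with at most $N=O(n^6)$ pushes. Every update after the first is due to a push or an extension. This gives the bound on updates.

Every boost or slide is followed by an exchange or an eviction. Between pushes, the full pieces of one transaction move $e$ along a line in steps of length $\eta$, inside a ball of radius $\eta\sqrt N$. So there are at most $2\sqrt N$ of them in a row. Each operation is linear algebra in dimension $O(m)$. This proves termination and the bound on operations. □

### 3.3 Ellipsoid Reservoir Sampling (ERS)

FRS may spend many updates to gain one constant factor in volume. With more slots, we can gain a constant factor at every update.

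ERS has a parameter $\beta\in[0,1/4]$ and keeps its weights in $[0,1/\beta]$. For an exact reservoir we take $\beta=0$ and read $1/\beta$ as $\infty$. Positive values are needed in Section 3.4. A transaction whose weight reaches $1/\beta$ is *emitted*: it leaves $P$ with that weight, and its contribution is subtracted from the total $z$ that $P$ must represent.

Put $\kappa(w)=w(1-\beta w)$. On $[0,1/\beta]$ this function is concave and 1-Lipschitz, and
$$\kappa(w)\le\min(w,1/\beta-w)\le2\kappa(w),\qquad \beta\kappa(w)\le1/4 .$$
Again $V$ is the span of the transactions received, and we put $r=\dim V$. The potential function is
$$\Phi(w)=\inf_E\Big(\sum_{i\in P}\kappa(w_i)\|Ev_i\|-\ln|\det E|\Big),$$
where $E$ ranges over the invertible linear maps of $V$ and the norm is Euclidean. It measures, as a logarithmic volume, how far $z$ can move by reweighting alone.

The function $\Phi$ is concave and upper semicontinuous. It is finite exactly when the $v_i$ with $\kappa(w_i)>0$ span $V$, and then the infimum is attained. For a map $E$ write
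$$u_i=\frac{Ev_i}{\|Ev_i\|},\qquad\lambda_i=\kappa(w_i)\|Ev_i\|,\qquad\sigma_i=1-2\beta w_i,\qquad y=\sum_P\lambda_i\sigma_iu_i .$$
Part (a) of the next lemma is Lewis's condition [11].

**Lemma 1.** *(a) A map $E$ attains the infimum if and only if $\sum\lambda_iu_iu_i^{\top}=\mathrm{Id}$. In that case $\sum\lambda_i=r$, and (b) and (c) hold.*

*(b) For any weights $w'$ on transactions in $V$,*
$$\Phi(w')-\Phi(w)\ge\ln\det H,\qquad H=\sum\kappa(w_i')\|Ev_i\|\,u_iu_i^\top .$$

*(c) Let $\xi\in V$ with $\|\xi\|\le1$, and let $P'\subseteq P$. A* shift by $\xi$ on $P'$ *adds $\kappa(w_i)\langle u_i,\xi\rangle$ to $w_i$ for each $i\in P'$. It keeps the weights in range, and changes $H$ by a matrix $\Delta$ with*
$$\|\Delta\|_F\le\|\xi\|,\qquad \operatorname{tr}\Delta\ge\sum_{P'}\lambda_i\sigma_i\langle u_i,\xi\rangle-\|\xi\|^2/4 .$$
*If $P'=P$, it adds $\xi$ to $E\sum w_iv_i$, and the sum in the trace bound is $\langle y,\xi\rangle$.*

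*Proof.* Replacing a minimizer $E$ by $(\mathrm{Id}+hA)E$ and differentiating at $h=0$ gives the condition in (a). Its trace is $\sum\lambda_i=r$.

Now assume the condition. By polar decomposition, it suffices to consider maps $AE$ with $A$ positive definite. Since $\|Au\|\ge u^\top Au$ for unit $u$,
$$\sum\kappa(w_i')\|AEv_i\|-\ln\det A\ \ge\ \operatorname{tr}(AH)-\ln\det A\ \ge\ r+\ln\det H .$$
For $w'=w$ this shows that $E$ is a minimizer, with $\Phi(w)=r-\ln|\det E|$. For general $w'$ it gives (b).

In (c), $w_i$ moves by at most $\kappa(w_i)$, so it stays in range. The coefficient of $u_iu_i^\top$ changes by
$$\delta_i=\lambda_i\big(\sigma_i\langle u_i,\xi\rangle-\beta\kappa(w_i)\langle u_i,\xi\rangle^2\big).$$
This gives the trace bound. The Lipschitz property gives $|\delta_i|\le\lambda_i|\langle u_i,\xi\rangle|$. For any matrix $A$, Cauchy–Schwarz and (a) yield
$$\sum\delta_i\,u_i^\top Au_i\le\Big(\sum\lambda_i\langle u_i,\xi\rangle^2\Big)^{1/2}\Big(\sum\lambda_i\|Au_i\|^2\Big)^{1/2}\le\|\xi\|\,\|A\|_F .$$
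This bounds $\|\Delta\|_F$. The last assertion follows from (a). □

We combine the lemma with the inequality
$$\ln\det(\mathrm{Id}+X)\ge\operatorname{tr}X-\|X\|_F^2\qquad(X\text{ symmetric},\ \|X\|_F\le1/2). \tag{6}$$
Figure 2 gives the algorithm. An *epoch* ends with each execution of lines 8–11. The map $E$ and the vector $y$ stay fixed during an epoch.

```
ERS(D, β)
1:  P ← ∅; V ← {0}; z ← 0; R ← 0
2:  for each transaction v in D do
3:     z ← z + v
4:     if v ∈ V and ρ := ‖Ev‖ ≤ 1/80 and ⟨y,Ev⟩ ≥ ρ/4 − β then
5:        R ← R + ρ                                  /* skip v */
6:        if R < 1/80 then go to the next transaction
7:     else put v in P; V ← span(V, v)
8:     SOLVE; R ← 0
9:     if |P| > 2000n then
10:       take j with least λ_j; round w_j to the nearer of 0, 1/β
11:       evict or emit j; SOLVE

SOLVE
1: maximize Φ(w) subject to Σ w_i v_i = z and 0 ≤ w_i ≤ 1/β
2: evict the transactions of weight 0; emit those of weight 1/β
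3: compute a minimizing E, and y
```
Fig. 2. The ERS algorithm.

**Lemma 2.** *After every arrival, $z$ is represented on $P$ with weights in $[0,1/\beta]$. An epoch that skips $k$ transactions and ends at $v$ raises $\Phi$ by at least $1/1000-\beta k+\chi$. Here $\chi=\ln\operatorname{dist}(v,V)$ if $v$ lies outside the old span $V$, and $\chi=\max(0,\ln\rho-1)$ otherwise.*

*Proof.* Let $x$ be the sum of $Ev$ over the transactions skipped so far in the epoch. Then
$$\|x\|\le R\le1/40,\qquad\langle y,x\rangle\ge R/4-\beta k .$$
A shift by $x$ on $P$ accounts exactly for these transactions, and gives the required weights during the epoch. By Lemma 1(c) and (6), it satisfies
$$\ln\det(\mathrm{Id}+\Delta)\ge R/4-\tfrac54R^2-\beta k\ge R/8-\beta k. \tag{7}$$
We exhibit feasible weights for line 8 in four cases. In the last three, $R<1/80$.

*Case 1: $v$ is skipped.* Then $R\ge1/80$, and (7) gives a gain of at least $1/640-\beta k$.

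*Case 2: $v\in V$ and $\rho>1/80$.* Shift by $x$ and give $v$ weight $1$. This adds a rank-one term of norm $\kappa(1)\rho\ge3\rho/4$ to $\mathrm{Id}+\Delta$. Since $\|\Delta\|_F<1/80$, the determinant is multiplied by at least $1+\rho/2$. The gain is at least
$$\ln(1+\rho/2)-\beta k\ge1/640-\beta k+\chi .$$

*Case 3: $v\in V$, $\rho\le1/80$ and $\langle y,Ev\rangle<\rho/4-\beta$.* Give $v$ the weight
$$\omega=\min\Big(\frac1{80\rho},\frac1{2\beta}\Big)\ge1,$$
and shift the old weights by $\xi=x-(\omega-1)Ev$. The total is again $z$. We have $\|\xi\|\le2/80$ and $\kappa(\omega)\ge\omega/2$. Therefore $\|H-\mathrm{Id}\|_F\le3/80$ and
$$\operatorname{tr}(H-\mathrm{Id})\ge\frac{\omega\rho}2+\langle y,\xi\rangle-\frac1{6400}\ge\frac{\omega\rho}4+(\omega-1)\beta-\beta k-\frac1{6400}.$$
For either value of $\omega$, the first two terms on the right add up to at least $1/320$. By (6), the gain is at least $1/320-10/6400-\beta k=1/640-\beta k$.

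*Case 4: $v\notin V$.* Shift by $x$, and take a minimizing map for the shifted weights. Give $v$ weight $1$. Extend the map by sending $\kappa(1)v$ to a unit vector orthogonal to $V$. By Lemma 1(a) the extension is a minimizer, so adding $v$ raises $\Phi$ by $1+\ln\kappa(1)+\ln\operatorname{dist}(v,V)$. With (7), the gain is at least $1/640-\beta k+\chi$.

SOLVE does at least as well as these weights. It remains to bound the loss in lines 10–11.

At the maximizer, $\langle y,u_j\rangle=\sigma_j$ for every $j$ remaining in $P$. To see this, add $h/\|Ev_j\|$ to $w_j$ and shift by $-hu_j$. For small $h$ of either sign this is feasible. It gains at least $h(\sigma_j-\langle y,u_j\rangle)-O(h^2)$, so the linear term must vanish.

If $|P|>2000n$, the chosen $j$ has $\lambda_j<1/2000$. Rounding changes $w_j$ by $h/\|Ev_j\|$, where $|h|\le2\lambda_j$ and $h\sigma_j\le0$. A shift by $\xi=-hu_j/(1-\lambda_j)$ on $P\setminus\{j\}$ restores the total, because
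$$\sum_{i\ne j}\lambda_iu_iu_i^\top\xi=-hu_j .$$
Since $\sigma_i=\langle y,u_i\rangle$, the sum in Lemma 1(c) equals $-h\sigma_j\ge0$. Hence
$$\operatorname{tr}(H-\mathrm{Id})\ge-\lambda_j-\|\xi\|^2/4,\qquad\|H-\mathrm{Id}\|_F\le\lambda_j+\|\xi\| .$$
As $\|\xi\|\le2.01\lambda_j$, the loss is at most $\lambda_j+11\lambda_j^2<1/1900$. Finally, $1/640-1/1900>1/1000$. □

**Theorem 2.** *ERS with $\beta=0$ is a deterministic exact reservoir with $2000(m+1)$ slots. It makes at most $1000(m+1)(1+\ln d)$ updates. It makes $O(m\log d)$ calls to SOLVE, each with $\mathrm{poly}(m)$ further arithmetic operations, and otherwise uses $O(T^2)$ operations per transaction. The weights can be produced on request with $O(m^2)$ operations.*

*Proof.* Exactness follows from Lemma 2, and lines 9–11 enforce the number of slots. Initially $\Phi=0$. Taking $E=\frac{r}{d\sqrt n}\mathrm{Id}$ shows that at all times
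$$\Phi\le r+r\ln(d\sqrt n/r)\le n(1+\ln d). \tag{8}$$
By Fact 1, the terms $\chi$ in Lemma 2 have a nonnegative sum. So at most $1000n(1+\ln d)$ epochs are completed, and every update completes one.

After each epoch we store $E^\top E$, $E^\top y$ and the projection onto $V^\perp$. Line 4 then evaluates two quadratic forms and one linear form on a vector with at most $T+1$ nonzero entries. The current weights are obtained from the counts $z$ by one shift. □

#### Comparison With The Offline Optimum

ERS and Lemma 2 do not use the fact that the data are binary. Suppose now that the $m$ coordinates after the sentinel are arbitrary reals. Rapidly growing values can force an update at every step, so we compare with the best solution for the given stream.

Let $\mathrm{OPT}$ be the least size of a set $O\subseteq\{1,\dots,d\}$ such that every $z_t$ is a nonnegative combination of the $v_j$ with $j\in O$ and $j\le t$. This is the number of updates needed with unlimited slots and full knowledge of the future.

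**Theorem 3.** *On every stream of $d$ real vectors, ERS with $\beta=0$ is exact, uses $2000(m+1)$ slots, and makes $O(\mathrm{OPT}\cdot\log d)$ updates. The implied constant is absolute.*

*Proof.* Let $G_t=\sum_{j\le t}v_jv_j^\top$, acting on the current span $V$. An arrival outside $V$ multiplies $\det G$ by $\operatorname{dist}(v_t,V)^2$. An arrival inside $V$ multiplies it by $1+\ell_t$, where
$$\ell_t=v_t^\top G_{t-1}^{-1}v_t=\min\Big\{\|a\|^2: v_t=\sum_{j<t}a_jv_j\Big\}.$$
In that case Lemma 1(a) gives $v_t=\sum_Pw_i\langle u_i,Ev_t\rangle v_i$, with the weights from the start of the epoch. Hence $\ell_t\le d^2\rho^2$, and
$$\tfrac12\ln(1+\ell_t)-\max(0,\ln\rho-1)\le1+\ln 2d .$$

Consider $\Gamma=\Phi-\frac12\ln\det G_t$ at the ends of the epochs. It starts at $0$. The choice $E=G_t^{-1/2}/t$ gives $\Gamma\le1+r\ln d$. Arrivals outside $V$ contribute the same $\ln\operatorname{dist}$ term to both parts of $\Gamma$, and an arrival with $\rho>1$ ends its epoch. By Lemma 2, the number $U$ of updates therefore satisfies
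$$\frac U{1000}\le1+r\ln d+\sum_{t:\,v_t\in V}\min\Big(\tfrac12\ln(1+\ell_t),\ 1+\ln2d\Big). \tag{9}$$

Fix an optimal set $O$. The indices in $O$ contribute $O(\mathrm{OPT}\log d)$ to the sum. For $t\notin O$, the identity $v_t=z_t-z_{t-1}$ gives
$$v_t=\sum_{j\in O,\ j<t}c_{tj}v_j,\qquad\|c_t\|_2\le\|c_t\|_1\le2d .$$
In particular $r\le\mathrm{OPT}$. For $t\in O$, let $c_t$ be the corresponding unit vector of $\mathbb R^O$.

One linear map sends every $c_t$ to $v_t$. So for $t\notin O$ we have $\ell_t\le\tilde\ell_t$, where $\tilde\ell_t$ is the same minimum for the sequence $(c_t)$. That sequence leaves its span exactly at the times in $O$, each time by distance $1$. Therefore
$$\prod_{t\notin O}(1+\tilde\ell_t)=\det\sum_tc_tc_t^\top\le(4d^3)^{\mathrm{OPT}} .$$
Substituting in (9) proves the theorem. □

### 3.4 Unweighted Samples

DRS keeps exactly $s$ transactions with equal weights. We obtain such a sample by placing ERS in front of the classical elimination procedure [6, 9].

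Let $s\ge4002n$ and $s'=s-2001n\ge s/2$. We maintain a second weighted set $F$. The first $4s'$ transactions enter $F$ directly, with weight $1$. Later transactions go to ERS, with $\beta=2^{-j}$ for $2^js'<t\le2^{j+1}s'$. Emitted transactions enter $F$ with their weights. When $\beta$ is halved, we call SOLVE and begin a new epoch.

At times $t\ge s$, all weights are at most $t/s'$. Whenever more than $n$ weights in $F$ lie strictly between $0$ and $t/s'$, we move them along a linear dependency until one reaches an end of this interval. Transactions of weight zero leave $F$.

**Theorem 4.** *For $d\ge s\ge4002(m+1)$, there is a deterministic reservoir that holds exactly $s$ unweighted transactions at every time $t\ge s$ and satisfies*
$$\mathrm{Dist}_\infty\le\frac{2001(m+1)}s,\qquad\mathrm{Dist}_2\le\frac{2001(m+1)\sqrt{2T}}s .$$
*It makes $O(s\log(2d/s)+m\log m)$ updates.*

*Proof.* The weights on $P\cup F$ represent $z_t$ exactly. At most $s'$ of them equal $t/s'$, so
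$$|P\cup F|\le2000n+n+s'=s .$$
Start with the first $s$ transactions as the sample. When a new transaction joins $P\cup F$, let it replace a member of the sample outside $P\cup F$. Thus $S_t\supseteq P\cup F$.

The probabilities $\pi_i=w_i/t$ are at most $1/s'$, so $\pi_i-1/s\le\pi_i(1-s'/s)$. Their total variation distance from the uniform distribution on $S_t$ is therefore at most $1-s'/s=2001n/s$. Two transactions differ by at most $1$ in $\ell_\infty$ and $\sqrt{2T}$ in $\ell_2$. This gives both error bounds.

Ending an epoch early loses at most $\beta k$ in $\Phi$, by (7), and lowering $\beta$ does not decrease $\Phi$. The values of $\beta$ sum to $s'$ over each doubling of the stream. By Lemma 2, Fact 1 and (8), the number of updates is at most
$$4s'+1000\big(n(1+\ln d)+s'\log_2(2d/s')\big).$$
Finally, $n\ln d\le n\ln(d/s)+n\ln n+s$. □

The error in Theorem 4 is below the bound for Biased-EA once $s$ exceeds a constant times $m^2/\log(2m)$. If weights are acceptable, FRS and ERS remove the error entirely. FRS uses the fewest slots, and ERS makes the fewest updates, as we show next.

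## 4 Lower Bounds

The bounds in this section place no limit on running time or auxiliary memory. Since the algorithms are deterministic, each adaptive construction defines a fixed bad stream.

### 4.1 Fewer than $2m$ slots

The obstacle below $2m$ slots remains even when a small error is allowed.

**Theorem 5.** *Let $m\ge3$. Every deterministic exact reservoir with at most $2m-1$ slots makes at least $\lfloor d/2\rfloor$ updates on some stream of $d$ transactions. If it only guarantees $\mathrm{Dist}_\infty\le\varepsilon$ at all times, where $0<\varepsilon\le1/8$, the bound is $\lfloor\ln(1+8\varepsilon d)/(16\varepsilon)\rfloor$.*

*Proof.* Use the $2m$ transactions $\{i\}$ and $I\setminus\{i\}$. Drop the sentinel and subtract $1/2$ from every coordinate, so that they become vectors $\pm a_i$. The functionals
$$\varphi_i(x)=x_i-\frac1{m-2}\sum_jx_j$$
satisfy $\varphi_i(a_i)=1$ and $\varphi_i(a_j)=0$ for $j\neq i$. Also $|\varphi_i(x)|\le4\|x\|_\infty$.

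The stream consists of rounds. Each starts at a time $t$ at which the centered vectors sum to zero. One of the $2m$ types is missing from the reservoir. Say it is $a_i$; the other sign is symmetric. Present $k=\lfloor8\varepsilon t\rfloor+1$ copies of it. The mean of $\varphi_i$ over the stream is now $k/(t+k)>4\varepsilon$. On a sample without this type it is at most $0$. So an update has occurred. Finish the round with $k$ copies of $-a_i$.

For $\varepsilon=0$, a round has length $2$. For $\varepsilon>0$, it multiplies $1+8\varepsilon t$ by at most $1+16\varepsilon$. Counting the rounds gives both bounds. □

### 4.2 The number of updates

**Theorem 6.** *Let $h=\lfloor m/2\rfloor\ge1$. Every deterministic exact reservoir with at most $(h/4)\exp(h/8)$ slots makes at least $(h/4)\lfloor\log_8(d/h)\rfloor$ updates on some stream of $d\ge h$ transactions.*

*Proof.* A Hamming ball of radius $h/4$ contains at most an $\exp(-h/8)$ fraction of $\{0,1\}^h$. So the greedy construction [8] gives at least $\exp(h/8)$ codewords with pairwise distances above $h/4$. Each transaction will consist of one of $h$ label items, together with a codeword on $h$ other items.

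Start with $h$ transactions, one for each label. In each round, choose a codeword $c$ carried by at most $h/4$ stored transactions. Multiply the length of the stream by $8$, using only $c$ and using all labels equally often.

The Hamming distance to $c$ is an affine function of a transaction, and its mean over the stream is now at most $h/8$. An exact sample therefore gives at least half of its weight to transactions carrying $c$. Each label has frequency $1/h$, so no transaction has more than a $1/h$ fraction of the weight. At least $h/2$ stored transactions thus carry $c$, and the round caused at least $h/4$ updates. □

The main term of Theorem 4 is also necessary. Starting at time $s$, repeatedly multiply the length by $4$, alternately with transactions that contain a fixed item and with transactions that do not. Its frequency alternates between at least $3/4$ and at most $1/4$. An unweighted sample with $\mathrm{Dist}_\infty\le1/8$ must replace $s/4$ transactions in each round after the first. So the logarithmic count hoped for in [1] is attainable per slot, and not in total.

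### 4.3 The competitive ratio

**Theorem 7.** *For every deterministic exact reservoir, with any number of slots, there is a stream of $d$ real numbers with $\mathrm{OPT}\le3$ on which it makes at least $k=\lfloor(\log_2d-2)/4\rfloor$ updates.*

*Proof.* Assume $k\ge1$. Present the value $1$, and then $2^{k+1}$ zeros. Next present $2,4,\dots,2^k$, stopping at the first value that the reservoir does not keep. The mean stays in $[0,1]$. If all $k$ values are kept, pad the stream with zeros. Then $\mathrm{OPT}=2$ and we are done.

Otherwise a value $2h$ was discarded, and all stored values are at most $h$. Multiply the length by $4^k$ with copies of $h$. The mean is now at least $h(1-4^{-k})$. For $i=1,\dots,k$, double the length with copies of $h(1+4^{i-k})$. After round $i$ the mean is at least
$$h\Big(1+\frac{4^i-1}2\,4^{-k}\Big)>h(1+4^{i-1-k}).$$
This exceeds every value stored before the round, so each round forces an update.

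The length is at most $2^{4k+2}\le d$, and we pad with zeros. The three values $1$, $0$ and $2h$ suffice offline. □

## 5 Concluding Remarks

High accuracy does not force a reservoir to change often, provided that it has enough slots. For exact item frequencies and $m\ge3$, the least number of slots that permits a deterministic algorithm logarithmically many updates is $2m$. With $O(m)$ slots, the optimal number of updates is $\Theta(m\log d)$ for large $m$ and $d\ge m^2$. The same method gives an unweighted reservoir with error $O(m/s)$, whose number of updates matches that of random sampling up to a constant factor and an additive $O(m\log m)$.

The results are theoretical. The constants are large, we have not analyzed bit complexity, and we make no claim about the greedy rule of DRS itself or about itemsets that are not tracked. It remains open whether $2m$ slots already allow $O(m\log d)$ updates.
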